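\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{Redundant Nodes in Place of a Hidden Label:\\ A Time--Error Tradeoff for Sparse Causal Discovery in Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reverse-order pruning exploits the fact that a conditioning set can absorb many redundant nodes. We show that redundant nodes can also stand in, efficiently, for a variable that was never measured. Suppose that data on $n$ variables over a fixed finite alphabet pool $k$ unlabeled classes, that all classes are Markov to one DAG of bounded degree, and that strong faithfulness holds given the label. We place no separation, rank or minimum-weight condition on the classes. For every integer $s\ge1$, we recover the Markov blankets of all but $C^sk^{1/s}$ nodes using $n^{O(s)}$ time and samples, where $C$ does not depend on $n$, $k$ or $s$. If dependence within classes is also local, we recover the skeleton and the $v$-structures outside a set of that size. The latter result extends to Gaussian classes with bounded means and covariance eigenvalues bounded above and below. Under these conditions, polynomial time therefore confines all errors to $O(k^\gamma)$ nodes, for any fixed $\gamma>0$. For statistical query algorithms the tradeoff is optimal up to a constant in the exponent: if $e^{A\sqrt{\ln k}}\le m\le\min\{k,(n/2)^{1/4}\}$ for a suitable constant $A$, confining the errors to fewer than $m/2$ nodes costs $n^{\Theta(\log k/\log m)}$.
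\end{abstract}

\section{Introduction}
Constraint-based causal discovery turns conditional independence (CI) tests into a graph. Its standard method is the PC algorithm \cite{sgs}, which is consistent on sparse high-dimensional Gaussian models under strong faithfulness \cite{kb}. Zhang et al.\ \cite{zhang} observed that many nodes can be added to a separating set without harm, and ran PC from the largest conditioning sets down. Their work raises the question of what these redundant nodes can do that small conditioning sets cannot.

Their application suggests an answer. It pools cells of eight types from 48 donors to learn a graph on 171 genes. If mechanisms vary with donor and cell type, the data mix up to 384 classes, more than there are nodes. A class label that is left out of the tests can confound every pair of nodes. Redundant nodes are the only place where information about it can be found.

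Several methods address such global confounding. Frot et al.\ \cite{frot} treat linear models with a few hidden variables whose effects are incoherent. Anandkumar et al.\ \cite{ahhk} recover the undirected graph of a $k$-class mixture by rank tests, assuming an alphabet larger than $k$ and a lower bound on certain singular values. Gordon et al.\ \cite{gordon} identify mixtures of Bayesian networks on a known graph. Closest to our setting, Mazaheri et al.\ \cite{mazaheri} identify the equivalence class of a degree-$d$ DAG with sufficiently many nodes, for generic parameters and an exactly known distribution. Their algorithm makes $n^{O(d^2\log k)}$ nonnegative-rank tests. All of these results obtain exact answers from a nondegeneracy condition on the hidden variable.

Without such a condition, $\Omega(\log k)$ nodes must be given up (Section \ref{sec:example}). The natural question is then how many nodes an efficient algorithm must give up. We know of no earlier polynomial-time guarantee that is sublinear in $k$. Our contributions are the following.

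\begin{itemize}
\item \textbf{Redundant-node regression.} We give an $n^{O(s)}$-time procedure that predicts nearly as well from a random set of redundant nodes as one could from the hidden label, except at $C^sk^{1/s}$ nodes (Theorem \ref{thm:engine}). This holds for \emph{every} distribution over a fixed finite alphabet and every label with $k$ values. The procedure is not told $k$.
\item \textbf{Structure recovery.} Under bounded degree and strong faithfulness given the label, this yields the Markov blankets of all remaining nodes (Theorem \ref{thm:blanket}). A further locality condition yields the skeleton and $v$-structures on them (Theorem \ref{thm:pattern}). Locality is automatic for well-conditioned Gaussian classes (Corollary \ref{cor:gauss}).
\item \textbf{A matching lower bound.} In the range stated in the abstract, no statistical query algorithm improves the exponent of $n$ by more than a constant factor (Theorem \ref{thm:lower} and Corollary \ref{cor:tight}).
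\end{itemize}

Several ideas come from earlier work. The pinning lemma \cite{montanari,rt} shows, information-theoretically, that conditioning on random coordinates removes shared dependence. Tradeoffs of the form $k^{O(1/s)}$ are known for clustering mixtures whose components obey moment bounds \cite{hl,kss,dks}, whereas Theorem \ref{thm:engine} assumes nothing about the components. Our Proposition \ref{prop:tensor} is a quantitative relative of the rank bound on sample spaces with limited independence \cite{abi}. Repeated regression on residuals is the idea of boosting \cite{friedman,ttv}. The lower bound uses the Fourier method of \cite{blum}, and parity constructions are a known source of hard mixtures \cite{cm}.

Section 2 fixes notation, and Section 3 presents the regression procedure. Section 4 applies it to causal discovery, and Section 5 gives the lower bound. Section 6 concludes. Proofs are in the appendices.

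\section{Preliminaries}
\subsection{Bayesian Network with a Hidden Class}
Let $\V=\{1,\dots,n\}$ with $n\ge2$. Except in Section \ref{sec:gauss}, each $X_v$ takes values in an alphabet of size $q$. A hidden label $U$ takes at most $k$ values. We observe independent copies of $X_\V$ only.

For a DAG $G$ on $\V$, the \emph{Markov blanket} $mb(v)$ consists of the parents of $v$, its children and their other parents. If $G$ has maximum degree $d$, then $|mb(v)|\le d^2$. A triple $i-l-j$ is \emph{unshielded} if $i$ and $j$ are nonadjacent, and it is a \emph{$v$-structure} if also $i\to l\leftarrow j$. A set $\K$ \emph{opens} an unshielded triple if the triple is a $v$-structure and $l\in\K$, or if it is not a $v$-structure and $l\notin\K$.

An estimate is \emph{correct outside} $\Z\subseteq\V$ if it has the same adjacencies and $v$-structures as $G$ among the nodes of $\V\setminus\Z$.

\subsection{The PC Algorithm with the Label Observed}\label{sec:pc}
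Fix at most $q$ test functions $\phi_x$ from the alphabet to $[0,1]$. Unless stated otherwise, they are the indicators of the $q$ values. For $\K\subseteq\V\setminus\{v\}$, define the \emph{risk} and the \emph{dependence}
\[
Q(v\mid\K)=\sum_x\E\operatorname{Var}\big(\phi_x(X_v)\mid X_\K,U\big),\qquad
\kappa(v,i\mid\K)=Q(v\mid\K)-Q(v\mid\K\cup\{i\}).
\]
The risk is the least squared error of any predictor based on $(X_\K,U)$, so it cannot increase as $\K$ grows.

The dependence plays the role of a squared partial correlation. With indicator test functions it vanishes exactly when $X_v$ and $X_i$ are independent given $(X_\K,U)$. Moreover $I(X_v;X_i\mid X_\K,U)\le q\,\kappa(v,i\mid\K)^{1/4}$, because $|a\ln a-b\ln b|\le|a-b|^{1/2}$ on $[0,1]$. Lower bounds on conditional mutual information therefore imply lower bounds on $\kappa$.

The \emph{PC rule} with order $d$ and threshold $\lambda/2$ starts from the complete graph. It deletes $i-j$ if some $\K\subseteq\V\setminus\{i,j\}$ with $|\K|\le d$ satisfies $\kappa(j,i\mid\K)<\lambda/2$ or $\kappa(i,j\mid\K)<\lambda/2$, and it records one such set. It then declares an unshielded triple $i-l-j$ to be a $v$-structure exactly when $l$ is not in the set recorded for $i,j$.

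\subsection{Performance Bottleneck}
When $U$ is hidden, $Q$ cannot be estimated directly. A large conditioning set may reveal $U$, but its contingency table has exponentially many cells. Partial correlations avoid that cost, but they see only linear effects. We need to extract the label's effect from many redundant nodes without tabulating them.

\section{Redundant-node Regression}
The procedure rests on the following fact. If enough random variables are each correlated with some function of one $k$-valued label, then one of them can be predicted by a low-degree polynomial in the others. No independence of any kind is needed.

\begin{proposition}\label{prop:tensor}
Let $0<c\le1$, let $s\ge1$ be an integer, and put
\begin{equation}\label{eq:m}
\eta=\frac{c^{2s}}{2s},\qquad m=s\big\lceil 8s\,c^{-2s}k^{1/s}\big\rceil .
\end{equation}
Let $f_1,\dots,f_m$ be random variables in $[-1,1]$, and let $U$ take at most $k$ values. Suppose that $\E[f_a\theta_a(U)]\ge c$ for all $a$, where each $\theta_a$ takes values in $[-1,1]$. Then there are an index $a$ and a polynomial $p$ in $(f_{a'})_{a'\ne a}$ such that
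\[
2\,\E[f_ap]-\E[p^2]\ge\eta^2 .
\]
The polynomial has degree at most $2s-1$, and its coefficients have $\ell_1$ norm at most $m^s$.
\end{proposition}

Appendix \ref{app:tensor} contains the proof. The gain $\eta^2$ does not depend on $k$. This is what allows a number of boosting rounds that is independent of $k$.

\subsection{A Motivational Example}\label{sec:example}
Let $n$ be even and split the nodes into $n/2$ pairs. Pair $a$ has an unobserved sign $Y_a$. Each of its two nodes is a copy of $Y_a$, flipped independently with probability $1/10$.

In the \emph{null model} the signs are independent and uniform, and $U$ is constant. The graph is a perfect matching. In a \emph{planted model}, $U$ is uniform on $\mathbb F_2^\ell$ with $\ell=\lfloor\log_2k\rfloor$, and $m$ chosen pairs instead have $Y_a=(-1)^{\langle w_a,U\rangle}$ for fixed vectors $w_a$. The two nodes of a chosen pair are independent given $U$, so these $m$ edges are absent.

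If $m=\ell$ and the $w_a$ form a basis, the two models have the same observed distribution. Any output is then wrong at $\ell/2$ or more nodes in one of them. If the $w_a$ are merely distinct and nonzero, the two covariance matrices agree. Partial correlations can thus miss $2^\ell-1$ spurious edges.

Products of redundant nodes do better. If $w_1=w_2+w_3$, the product of a node from pair 2 and a node from pair 3 is correlated with $Y_1$. Once $\binom ms>k$, two different $s$-subsets of the $w_a$ have equal sums, which gives a relation of length at most $2s$. Proposition \ref{prop:tensor} extends this counting argument to arbitrary distributions.

\subsection{The Algorithm}
Fix a bound $t$ on the size of conditioning sets, an accuracy $\varepsilon\in(0,1)$ and a density $\alpha\in(0,1/2]$. A \emph{target} is a tuple $a=(v,x,\K,y)$, where $v\notin\K$, $|\K|\le t$, $x$ indexes a test function, and $y$ is a value of $X_\K$. We write $v_a$ and $\K_a$ for its components and put $S_a=\K_a\cup\{v_a\}$.

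Each target has a predictor $g_a$, which is a $[0,1]$-valued function of $X_\V$. With $\chi_a=\mathbf 1\{X_\K=y\}$, define its residual and its loss by
\[
f_a=\chi_a\,(\phi_x(X_v)-g_a),\qquad L_a(g)=\E\big[\chi_a(\phi_x(X_v)-g)^2\big].
\]
Algorithm \ref{alg:run} admits redundant nodes a few at a time. In each round it regresses every residual on products of the other residuals that it is allowed to see.

\begin{algorithm}[ht]
\caption{One run of redundant-node regression, of order $s$}\label{alg:run}
\begin{algorithmic}[1]
\STATE Set $c=\varepsilon/(32q^{t+1})$, $\eta=c^{2s}/(2s)$ and $J=\lfloor2/\eta^2\rfloor+1$. Define $\pi$ by $(1-\pi)^J=1-\alpha$.
\STATE Set $\R_0=\emptyset$, and $g_a=0$ for every target $a$.
\FOR{$r=1$ to $J$}
\STATE Form $\R_r$ from $\R_{r-1}$ by adding each node independently with probability $\pi$.
\FOR{all targets $a$ with $v_a\notin\R_{r-1}$, using the predictors from the end of round $r-1$}
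\STATE Call $a'$ \emph{available} to $a$ if $v_{a'}\notin\R_{r-1}$ and $S_{a'}\subseteq(\R_r\cup\K_a)\setminus\{v_a\}$.
\STATE Take as features $g_a$ and all products of at most $2s-1$ available residuals $f_{a'}$, allowing repetition. Let $\mathcal P_a$ be their linear combinations with coefficient $\ell_1$ norm at most $n^s$.
\STATE\label{line:fit} By least squares on fresh samples, find $p\in\mathcal P_a$ that minimizes $L_a(g_a+p)$ to within $4c/J$.
\STATE Replace $g_a$ by $g_a+p$, clipped to $[0,1]$.
\ENDFOR
\ENDFOR
\STATE On one fresh sample, return $\dfrac{\mathbf 1\{v\notin\R_J\}}{1-\alpha}\sum_{x,y}f_{(v,x,\K,y)}^2$ for every $(v,\K)$.
\end{algorithmic}
\end{algorithm}

Let $\widehat Q(v\mid\K)$ be the average output of independent runs of order $(t+2)s$. To describe it, define
\[
Q_\alpha(v\mid\K)=\E_\R\,Q(v\mid\K\cup\R),
\]
where $\R$ contains each node other than $v$ independently with probability $\alpha$.

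\begin{theorem}\label{thm:engine}
There is a constant $C=C(q,t,\varepsilon,\alpha)$ with the following property. Let $(X_\V,U)$ have any joint distribution in which $U$ takes at most $k$ values. Let $s\ge1$ be an integer and let $0<\delta<1$. Then there is a set $\Z$ with $|\Z|\le C^sk^{1/s}$ such that, using at most $n^{Cs}\log(2/\delta)$ time and samples, with probability at least $1-\delta$ and for all $|\K|\le t$,
\begin{align}
\widehat Q(v\mid\K)&\ge Q_\alpha(v\mid\K)-\varepsilon&&\text{for every }v,\label{eq:low}\\
\widehat Q(v\mid\K)&\le Q(v\mid\K)+\varepsilon&&\text{for every }v\notin\Z.\label{eq:up}
\end{align}
\end{theorem}

Appendix \ref{app:engine} contains the proof. In \eqref{eq:up} the set $\K$ may meet $\Z$. This matters because the algorithm does not know $\Z$.

\section{Algorithm Accuracy on High Dimensional Mixtures}
Throughout this section $0<\lambda\le1$, and we assume:
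\begin{itemize}
\item[(C1)] Given each value of $U$, the vector $X_\V$ is Markov to the same DAG $G$, which has maximum degree at most $d$.
\end{itemize}
Every conditional distribution may change from one class to another.

\subsection{Find the Markov Blankets}
The first stage of reverse-order pruning \cite{zhang} conditions on all other nodes. With the label observed, it finds the Markov blankets under the following condition.
\begin{itemize}
\item[(C2)] $\kappa(v,i\mid\V\setminus\{v,i\})\ge\lambda$ for every $v$ and every $i\in mb(v)$.
\end{itemize}

\begin{theorem}\label{thm:blanket}
Assume (C1) and (C2). There is $C=C(q,d,\lambda)$ such that, for every integer $s\ge1$, one can recover $mb(v)$ for all but $C^sk^{1/s}$ nodes $v$, with probability at least $1-\delta$, using $n^{Cs}\log(2/\delta)$ time and samples.
\end{theorem}

Appendix \ref{app:structure} contains the proofs for this section. Theorem \ref{thm:blanket} needs neither positivity nor decay of correlations. Its proof applies unchanged to mixtures of Markov random fields on a common graph of bounded degree.

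\subsection{Find the Skeleton and the $v$-structures}
To separate two parents of a common child, a test must not learn much about that child. We therefore require that a sparse random set of nodes says little about any one node once the class is known. We also replace (C2) by restricted strong faithfulness \cite{uhler} at the orders that the PC rule tests.
\begin{itemize}
\item[(C3)] $\kappa(j,i\mid\K)\ge\lambda$ for every ordered pair $i,j$ and every $\K\subseteq\V\setminus\{i,j\}$ with $|\K|\le d$, whenever $i,j$ are adjacent or $\K$ opens an unshielded triple $i-l-j$.
\item[(C4)] For a given $\alpha\in(0,1/2]$, we have $Q(v\mid\K)-Q_\alpha(v\mid\K)\le\lambda/10$ for all $v$ and $|\K|\le d+1$.
\end{itemize}

\begin{theorem}\label{thm:pattern}
Assume (C1), (C3) and (C4). There is $C=C(q,d,\lambda,\alpha)$ such that, for every integer $s\ge1$, the PC rule applied to $\widehat Q$ is correct outside a set of at most $C^sk^{1/s}$ nodes, with probability at least $1-\delta$. It uses $n^{Cs}\log(2/\delta)$ time and samples. After a trimming step, the skeleton has at most $d(d+4)C^sk^{1/s}$ false or missing edges.
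\end{theorem}

Condition (C3) is an average over classes. An edge may be inactive in some classes, and its effects may cancel exactly in the pooled data.

Condition (C4) restricts only the dependence within classes. Suppose that for each $(v,\K)$ there is a set $\W\not\ni v$ that omits at most $D$ nodes and satisfies
\begin{equation}\label{eq:local}
Q(v\mid\K)-Q(v\mid\K\cup\W)\le\lambda/20 .
\end{equation}
Then (C4) holds with $\alpha=\lambda/(20D)$, because $Q\le1$ and $\Pr(\R\not\subseteq\W)\le\alpha D$. For example, \eqref{eq:local} holds with bounded $D$ if $G$ has bounded degree and bounded depth, since distant nodes then share no ancestor.

\subsection{Gaussian Classes}\label{sec:gauss}
We now turn to Gaussian data, as in \cite{kb,zhang}. Write $\rho_{ij\cdot\K}(u)$ for the partial correlation within class $u$.

\begin{corollary}\label{cor:gauss}
Assume (C1), and let $X_\V\sim\mathcal N(\mu_u,\Sigma_u)$ given $U=u$. Suppose that $\|\mu_u\|_\infty\le M$ and that the eigenvalues of $\Sigma_u$ lie in $[1/M,M]$. Suppose also that $\E\,\rho_{ij\cdot\K}(U)^2\ge\lambda$ for every $(i,j,\K)$ listed in (C3). Then, after quantizing the data and adjusting the test function and threshold, the conclusion of Theorem \ref{thm:pattern} holds with $C=C(d,M,\lambda)$.
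\end{corollary}

\textbf{Comparison with \cite{frot} and \cite{mazaheri}.} In \cite{frot} the hidden variables enter additively and must be incoherent. Here the label may change every mean, coefficient and noise variance, and it may act on any subset of the nodes. The algorithm of \cite{mazaheri} is exact for generic parameters, but the exponent in its running time bound grows with $\log k$. Ours uses finitely many samples, and its exponent does not depend on $k$. For instance, if $k\le n^{10}$, taking $s=100$ leaves $O(n^{1/10})$ exceptional nodes in polynomial time.

\section{A Matching Lower Bound}
A \emph{statistical query} algorithm \cite{kearns} adaptively chooses functions $\psi$ with values in $[-1,1]$. For each one it receives $\E\psi(X_\V)$ up to an adversarial error $\tau\le1$. If it makes at most $T$ queries, we call $T/\tau^2$ its \emph{cost}. It may use randomness and unlimited computation. Algorithm \ref{alg:run} uses the data only to estimate bounded expectations, so our procedures can be run in this model at cost $n^{O(s)}$.

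Let $\mathcal M(n,k)$ be the set of binary models with at most $k$ classes that satisfy (C1)--(C4) with $d=1$, $\lambda=1/5$ and $\alpha=1/20$.

\begin{theorem}\label{thm:lower}
Let $m\ge2$ and $r\ge1$ be integers with $m^r\le k$, and let $n\ge2m^4$ be even. Suppose that on every model in $\mathcal M(n,k)$, with probability at least $2/3$, a statistical query algorithm returns a skeleton that is correct outside fewer than $m/2$ nodes. Then its cost is at least $\frac13(n/2)^{r/2}$. The same holds for Markov blankets.
\end{theorem}

\begin{corollary}\label{cor:tight}
Fix the parameters of Theorem \ref{thm:blanket} or Theorem \ref{thm:pattern} so that its class of models contains $\mathcal M(n,k)$. There is a constant $A$ such that, for even $n$, $k\ge2$ and every integer $m$ with
\[
e^{A\sqrt{\ln k}}\le m\le\min\{k,(n/2)^{1/4}\},
\]
the least statistical query cost of being correct outside fewer than $m/2$ nodes is $n^{\Theta(\log k/\log m)}$.
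\end{corollary}

Appendix \ref{app:lower} contains both proofs. In particular, polynomial cost achieves $O(k^\gamma)$ exceptional nodes for each fixed $\gamma>0$. No statistical query algorithm of cost polynomial in $n$ and $k$ achieves $k^{o(1)}$.

\section{Conclusion}
At all but $C^sk^{1/s}$ nodes, redundant nodes predict nearly as well as a hidden $k$-valued label, and the predictors can be found in time $n^{O(s)}$. Under bounded degree and strong faithfulness this gives the Markov blankets. Under locality it also gives the skeleton and the $v$-structures.

The constants are large, and we make no claim of practical speed. We also make no claim about edges oriented by propagation, which can carry one error far through the graph. Two questions remain open here: whether (C4) can be dropped from Theorem \ref{thm:pattern}, and whether the factor $C^s$ can be made polynomial in $s$.

\appendix

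\section{Proof of Proposition \ref{prop:tensor}}\label{app:tensor}
\begin{proof}
Write $m=sb$. By \eqref{eq:m}, both $2s/b$ and $k/b^s$ are at most $c^{2s}/4$.

\emph{Step 1: choosing groups.} Put $z_a=f_a\theta_a(U)\in[-1,1]$ and $\bar z=m^{-1}\sum_az_a$. Split the indices uniformly at random into groups $I_1,\dots,I_s$ of size $b$, and let
\[
Y=\prod_{h=1}^s\Big(\frac1b\sum_{a\in I_h}z_a\Big).
\]
The mean of $Y$ over the split is the average of $z_{a_1}\cdots z_{a_s}$ over tuples of distinct indices. A uniform tuple has a repeated index with probability at most $s^2/(2m)$, so this mean is within $s/b$ of $\bar z^s$. Hence the mean of $Y^2$ over the split is at least $\bar z^{2s}-2s/b$. By Jensen's inequality, $\E\bar z^{2s}\ge c^{2s}$. We can therefore fix a split with $\E Y^2\ge\frac34c^{2s}$.

\emph{Step 2: a projection of rank at most $k$.} For $A=(A_1,\dots,A_s)\in I_1\times\dots\times I_s$, define
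\[
F_A=b^{-s/2}\prod_hf_{A_h},\qquad\Theta(u)_A=b^{-s/2}\prod_h\theta_{A_h}(u).
\]
The vectors $F$ and $\Theta(u)$ have norm at most 1, and $Y=\langle F,\Theta(U)\rangle$. Let $P$ be the orthogonal projection onto the span of the vectors $\Theta(u)$. Then $\operatorname{tr}P\le k$ and $F^\top PF\ge Y^2$. Thus $\E F^\top PF\ge\frac34c^{2s}$.

\emph{Step 3: isolating one group.} For $0\le h\le s$, obtain $P_h$ from $P$ by setting entry $(A,B)$ to zero unless $A$ and $B$ agree in their first $h$ coordinates. The matrix $P_h$ is block diagonal, and its blocks are principal submatrices of $P$. So $0\preceq P_h\preceq I$. Also $P_0=P$, while $P_s$ is the diagonal of $P$, which gives
\[
F^\top P_sF\le b^{-s}\operatorname{tr}P\le c^{2s}/4 .
\]
By telescoping, there is an $h$ for which $H=P_{h-1}-P_h$ satisfies $\E F^\top HF\ge\eta$. This matrix has operator norm at most 1, and $H_{AB}=0$ whenever $A_h=B_h$.

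\emph{Step 4: the predictor.} For $a\in I_h$, let
\[
p_a=b^{1-s/2}\sum_{A:\,A_h=a}\Big(\prod_{h'\ne h}f_{A_{h'}}\Big)(HF)_A .
\]
This polynomial has degree at most $2s-1$. It does not involve $f_a$, because $(HF)_A$ involves only coordinates $F_B$ with $B_h\ne a$. It has at most $b^{2s-1}$ terms, each with a coefficient of size at most $b^{1-s}$. Its coefficient norm is therefore at most $b^s$.

By construction, $b^{-1}\sum_{a\in I_h}f_ap_a=F^\top HF$. The Cauchy--Schwarz inequality gives $p_a^2\le b\sum_{A:A_h=a}(HF)_A^2$, so $b^{-1}\sum_ap_a^2\le\|HF\|^2\le1$. Hence
\[
\frac1b\sum_{a\in I_h}\Big(2\eta\,\E[f_ap_a]-\eta^2\,\E[p_a^2]\Big)\ge2\eta^2-\eta^2=\eta^2 .
\]
For some $a$, the polynomial $p=\eta p_a$ is as required.
\end{proof}

\section{Proof of Theorem \ref{thm:engine}}\label{app:engine}
We analyze a run of order $s$, and replace $s$ by $(t+2)s$ at the end. Constants may depend on $q,t,\varepsilon,\alpha$. Let $m$ be as in \eqref{eq:m}. Note that $J\le C^s$, $\pi\ge\alpha/J$ and $m\le C^sk^{1/s}$. Losses and correlations are expectations over a fresh copy of $(X_\V,U)$, with the predictors held fixed.

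For $a=(v,x,\K,y)$, put $\theta_a(u)=\E[\phi_x(X_v)\mid X_\K=y,U=u]$, or $0$ if the conditioning event is null. Let $L_a^*=L_a(\theta_a(U))$, so that
\begin{equation}\label{eq:sum}
\sum_{x,y}L^*_{(v,x,\K,y)}=Q(v\mid\K).
\end{equation}
The \emph{excess} of $a$ is $L_a(g_a)-L_a^*$. It is at most 1.

Consider a target $a$ with $v_a\notin\R_{r-1}$. It is \emph{improvable} in round $r$ if some $p\in\mathcal P_a$ lowers its loss by at least $\eta^2$. It is \emph{stuck} in round $r$ if it is not improvable and its excess at the start of the round exceeds $4c$. Targets with $v_a\in\R_{r-1}$ are never called stuck. We will use
\begin{equation}\label{eq:gain}
L_a(g_a)-L_a(g_a+p)=2\,\E[f_ap]-\E[\chi_ap^2]\ge2\,\E[f_ap]-\E[p^2].
\end{equation}

\begin{lemma}\label{lem:run}
A run can be implemented with $n^{O(s)}$ time and samples so that all the fits in line \ref{line:fit} succeed with probability at least $1-2c$. If they succeed, every target with $v_a\notin\R_J$ and final excess above $8c$ is stuck in some round.
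\end{lemma}
\begin{proof}
There are at most $(nq)^{t+1}$ targets. Each has $n^{O(s)}$ features, all with values in $[-1,1]$. On any one sample, all predictors can be evaluated round by round in time $n^{O(s)}$.

Put $\zeta=4c/J\le\eta^2/2$. Estimate the moments $\E[f_a\psi]$ and $\E[\chi_a\psi\psi']$, for all features $\psi,\psi'$, to within $\zeta/(12n^{2s})$. By Hoeffding's inequality and a union bound, $n^{O(s)}$ fresh samples per round achieve this in all rounds with probability at least $1-2c$. The gain in \eqref{eq:gain} is then known to within $\zeta/4$, uniformly over $\mathcal P_a$. The empirical least squares problem is convex, and solving it to within $\zeta/2$ gives the required $p$.

Clipping cannot increase the loss. So an improvable round lowers the loss by at least $\eta^2/2$, and no round raises it by more than $\zeta$. The loss lies in $[0,1]$ and $J>2/\eta^2$, so in some round $a$ is not improvable. Its excess at the start of that round exceeds $8c-J\zeta=4c$.
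\end{proof}

\begin{lemma}\label{lem:stuck}
In no round are there $m$ stuck targets, with distinct nodes $v_a$, that are all available to one another.
\end{lemma}
\begin{proof}
Let $a$ be stuck. Expanding the square gives
\[
4c<L_a(g_a)-L_a^*\le2\,\E\big[f_a(\theta_a(U)-g_a)\big].
\]
Since $-\eta g_a\in\mathcal P_a$ and $a$ is not improvable, \eqref{eq:gain} gives $-2\eta\,\E[f_ag_a]-\eta^2<\eta^2$. Thus $\E[f_ag_a]>-\eta\ge-c$, and so $\E[f_a\theta_a(U)]>c$.

Suppose there were $m$ such targets. Their nodes are distinct, so $m\le n$. Proposition \ref{prop:tensor} then supplies one of them with a polynomial $p\in\mathcal P_a$ whose gain is at least $\eta^2$. That target is improvable, a contradiction.
\end{proof}

Call a target $a$ \emph{poor} if its expected final excess, conditional on $v_a\notin\R_J$, exceeds $16c$. Let $\Z$ be the set of nodes $v_a$ of poor targets. This set is not random.

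\begin{lemma}\label{lem:count}
$|\Z|\le C^sk^{(t+2)/s}$.
\end{lemma}
\begin{proof}
First consider a family $\mathcal A$ of poor targets whose sets $S_a$ have all pairwise intersections equal to one core $S_0$, and for which $v_a\notin S_0$. Then $S_0\subseteq\K_a$, the petals $S_a\setminus S_0$ are disjoint, and the nodes $v_a$ are distinct.

Conditional on $v_a\notin\R_J$, a poor target has final excess above $8c$ with probability more than $8c$. The conditioning event has probability $1-\alpha\ge1/2$. By Lemma \ref{lem:run},
\begin{equation}\label{eq:often}
\sum_{r=1}^J\Pr(a\text{ is stuck in round }r)\ge4c-2c=2c .
\end{equation}

Fix $r$, and condition on everything before round $r$. Whether $a$ is stuck now depends only on the set
\[
(\R_r\cup\K_a)\setminus\{v_a\}=\K_a\cup(\R_r\setminus S_a).
\]
It therefore depends only on the new coin flips at nodes outside $S_a$. It is independent of the event $E_a=\{S_a\setminus S_0\subseteq\R_r\}$, which has probability at least $\pi^{t+1}$.

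The stuck members of $\mathcal A$ for which $E_a$ occurs are all available to one another. Indeed, if $a\ne a'$ are two of them, then $v_{a'}\notin\R_{r-1}$, $S_{a'}\subseteq S_0\cup\R_r\subseteq\K_a\cup\R_r$ and $v_a\notin S_{a'}$. By Lemma \ref{lem:stuck} there are fewer than $m$ of them. Taking expectations,
\[
\pi^{t+1}\sum_{a\in\mathcal A}\Pr(a\text{ is stuck in round }r)\le m .
\]
Summing over $r$ and using \eqref{eq:often}, we get
\[
|\mathcal A|\le m_1:=\Big\lceil\frac{Jm}{2c\,\pi^{t+1}}\Big\rceil\le C^sk^{1/s}.
\]

We now use the sunflower lemma \cite{er}: among more than $w!\,h^w$ distinct sets of size $w$, there are $h+1$ whose pairwise intersections all coincide. Choose one poor target for each node of $\Z$. Pad each $S_a$ to size $t+2$ with dummy elements of its own, which makes the sets distinct.

If $|\Z|>(t+2)!\,(m_1+t+1)^{t+2}$, then $m_1+t+2$ of the chosen targets have a common pairwise intersection $S_0$. It contains no dummy element, so at most $t+1$ of these targets have $v_a\in S_0$. The others form a family $\mathcal A$ as above with more than $m_1$ members, which is impossible. The claimed bound follows after enlarging $C$.
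\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:engine}]
Let $\overline Q(v\mid\K)$ be the expected output of one run. It equals the expectation of $\sum_{x,y}L_a(g_a)$ at the end of the run, conditional on $v\notin\R_J$, where $a=(v,x,\K,y)$.

If $v\notin\Z$, none of these targets is poor. By \eqref{eq:sum},
\[
\overline Q(v\mid\K)\le Q(v\mid\K)+16c\,q^{t+1}=Q(v\mid\K)+\varepsilon/2 .
\]

For the lower bound, we claim that if $v_a\notin\R_{r-1}$, then after round $r$ the predictor $g_a$ depends only on nodes in $(\R_r\cup\K_a)\setminus\{v_a\}$. This follows by induction on $r$. An available residual $f_{a'}$ depends only on $S_{a'}\cup\R_{r-1}$, and that set has the required form.

So if $v\notin\R_J$, then for each $x$ the function $\sum_y\chi_ag_a$ predicts $\phi_x(X_v)$ from $X_{\K\cup\R_J}$. The total loss is therefore at least $Q(v\mid\K\cup\R_J)$. Conditional on $v\notin\R_J$, the set $\R_J$ has the distribution of $\R$ in the definition of $Q_\alpha$. Hence $\overline Q(v\mid\K)\ge Q_\alpha(v\mid\K)$.

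Each output lies in $[0,2q]$, and there are at most $n^{t+1}$ pairs $(v,\K)$. By Hoeffding's inequality, $O(\log(n/\delta))$ runs give $|\widehat Q-\overline Q|\le\varepsilon/2$ for all pairs with probability at least $1-\delta$. Finally, at order $(t+2)s$, Lemma \ref{lem:count} gives $|\Z|\le C^sk^{1/s}$ for a larger constant $C$.
\end{proof}

\section{Proofs for Section 4}\label{app:structure}
\subsection{Proof of Theorem \ref{thm:blanket}}
\begin{proof}
Apply Theorem \ref{thm:engine} with $t=d^2$, $\alpha=1/2$ and $\varepsilon=\lambda/10$. Fix $v\notin\Z$ and put $Q^*=Q(v\mid\V\setminus\{v\})$.

If $\K\supseteq mb(v)$, then (C1) gives $Q(v\mid\K)=Q_\alpha(v\mid\K)=Q^*$. So $|\widehat Q(v\mid\K)-Q^*|\le\lambda/10$.

Otherwise, pick $i\in mb(v)\setminus\K$. With probability $1/2$ the set $\R$ omits $i$, and then (C2) gives $Q(v\mid\K\cup\R)\ge Q^*+\lambda$. In every case this risk is at least $Q^*$. So $\widehat Q(v\mid\K)\ge Q^*+2\lambda/5$.

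Among the sets of size at most $t$, those whose value of $\widehat Q(v\mid\cdot)$ is within $\lambda/4$ of the minimum are therefore exactly the supersets of $mb(v)$. Return their intersection.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pattern}}
\begin{proof}
Apply Theorem \ref{thm:engine} with $t=d+1$ and $\varepsilon=\lambda/10$. Together with (C4), it gives
\begin{equation}\label{eq:sim}
Q(v\mid\K)-\lambda/5\le\widehat Q(v\mid\K)\le Q(v\mid\K)+\lambda/10\qquad(v\notin\Z,\ |\K|\le d+1).
\end{equation}
For $i,j\notin\Z$, every dependence that the PC rule uses for this pair is thus estimated to within $3\lambda/10$.

If $i,j$ are adjacent, (C3) makes all these estimates exceed $\lambda/2$, and the edge is kept. If they are nonadjacent, we may assume that $i$ is not a descendant of $j$. Taking $\K$ to be the parents of $j$ gives $\kappa(j,i\mid\K)=0$ by (C1), and the edge is deleted.

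The set recorded for a deleted pair has true dependence below $\lambda$. By (C3), it opens no unshielded triple $i-l-j$. It therefore omits $l$ exactly when the triple is a $v$-structure. The output is correct outside $\Z$.

To trim the skeleton, repeatedly choose a node of degree above $d$ together with $d+1$ of its neighbors, and delete all edges at these $d+2$ nodes. The chosen groups are disjoint. Each one meets $\Z$, since $G$ has degree at most $d$. So at most $(d+2)|\Z|$ nodes are chosen. Afterwards all degrees are at most $d$, every false edge meets $\Z$, and every missing edge meets $\Z$ or a chosen node. This leaves at most $d(d+4)|\Z|$ wrong edges.
\end{proof}

\subsection{Proof of Corollary \ref{cor:gauss}}
\begin{proof}
Use the single test function $\phi(z)=\mathbf 1\{z>0\}$, and define $Q$ and $\kappa$ from the unquantized variables. For a set of at most $d+2$ nodes, the within-class mean and covariance lie in a compact set determined by $d$ and $M$. On that set, the contribution of one class to $Q(v\mid\K)$ is continuous.

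\emph{Faithfulness.} Suppose that $\rho_{ij\cdot\K}(u)\ne0$. Then $\Pr(X_j>0\mid X_\K,X_i,U=u)$ is strictly monotone in $X_i$, and $X_i$ is nondegenerate given $X_\K$. So class $u$ has positive dependence. By compactness, this dependence is bounded away from zero where $\rho_{ij\cdot\K}(u)^2\ge\lambda/2$. That event has probability at least $\lambda/2$. Hence (C3) holds with some $\lambda'=\lambda'(d,M,\lambda)>0$.

\emph{Locality.} We use the standard argument for the decay of inverses of sparse matrices \cite{dms}. The precision matrix $\Omega_u=\Sigma_u^{-1}$ vanishes between nodes at skeleton distance more than 2. Moreover,
\[
\Sigma_u=M^{-1}\sum_{l\ge0}(I-\Omega_u/M)^l,\qquad\|I-\Omega_u/M\|\le1-M^{-2}.
\]
Let $S=\K\cup\{v\}$, and let $\W$ be the set of nodes at distance more than $2r$ from $S$. Only terms with $l>r$ contribute to the $(S,\W)$ block of $\Sigma_u$. That block has norm at most $M(1-M^{-2})^r$.

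There are at most $d+2$ nonzero canonical correlations between $X_S$ and $X_\W$, and each is at most $M^2(1-M^{-2})^r$. So $I(X_S;X_\W\mid U)\to0$ as $r\to\infty$, uniformly over the models considered. By Pinsker's inequality and the chain rule,
\[
Q(v\mid\K)-Q(v\mid\K\cup\W)\le\tfrac12I(X_v;X_\W\mid X_\K,U)\le\tfrac12I(X_S;X_\W\mid U).
\]
The number of nodes outside $\W$ is bounded in terms of $d$ and $r$. Thus \eqref{eq:local} holds with $\lambda'$, and (C4) holds for some $\alpha=\alpha(d,M,\lambda)$.

\emph{Quantization.} Cut the real line at the multiples of $2^{-l}$ in $[-2^l,2^l]$. Then $\phi$ is almost surely a function of the cell. Let $\widetilde Q$ be the risk for the quantized variables. The contribution of one class to $\widetilde Q(v\mid\K)$ is continuous in the parameters. By martingale convergence, it decreases to the unquantized contribution as $l\to\infty$. By Dini's theorem, the convergence is uniform for $|\K|\le d+1$.

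Choose $l=l(d,M,\lambda)$ so that $\widetilde Q\le Q+\lambda'/20$ for these sets. For every conditioning set we also have $\widetilde Q\ge Q$, and hence $\widetilde Q_\alpha\ge Q_\alpha$. Theorem \ref{thm:engine}, applied to the quantized data with $\varepsilon=\lambda'/20$, now gives \eqref{eq:sim} with $\lambda'$ in place of $\lambda$. The rest of the proof of Theorem \ref{thm:pattern} uses only \eqref{eq:sim}, (C1) and (C3).
\end{proof}

\section{Proofs for Section 5}\label{app:lower}
\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
We use the models of Section \ref{sec:example}, with $n'=n/2$ pairs. Choose $w_1,\dots,w_m\in\mathbb F_2^\ell$ greedily so that any $r$ or fewer of them are linearly independent. Each new vector must avoid the sums of at most $r-1$ earlier ones. There are at most $m^{r-1}\le k/2<2^\ell$ such sums, so this is possible. Place the $m$ chosen pairs by a uniformly random injection $\iota:\{1,\dots,m\}\to\{1,\dots,n'\}$.

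All these models lie in $\mathcal M(n,k)$. Given $U$, different pairs are independent. Each true edge has dependence $2(0.32)^2=0.2048$ for every conditioning set, and $Q-Q_\alpha\le0.2048\,\alpha<\lambda/10$.

The null graph and a planted graph differ on $m$ disjoint pairs. So no output is correct outside fewer than $m/2$ nodes for both.

Fix a query $\psi$ and expand
\[
\E[\psi(X_\V)\mid Y=y]=\sum_B\hat\psi(B)\prod_{a\in B}y_a .
\]
This function is the same in all the models. Put $W_j=\sum_{|B|=j}\hat\psi(B)^2$, so that $\sum_jW_j\le1$. The planted and null expectations of $\psi$ differ by
\[
\Delta_\iota=\sum_{B\ne\emptyset:\ \sum_{a\in B}w_a=0}\hat\psi(\iota(B)).
\]
Every set $B$ in this sum has more than $r$ elements. If $|B|=j$, then $\E_\iota\hat\psi(\iota(B))^2=W_j/\binom{n'}j$. The Minkowski and Cauchy--Schwarz inequalities give
\[
\E_\iota\Delta_\iota^2\le\sum_{j=r+1}^m\frac{\binom mj^2}{\binom{n'}j}\le\sum_{j>r}\Big(\frac{m^2}{n'}\Big)^j\le(n')^{-r/2},
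\]
where the last step uses $n'\ge m^4\ge16$.

Let the oracle return the null expectation whenever that answer is valid. Couple the null and planted executions by giving them the same coins. The queries of the null execution do not depend on $\iota$. By Markov's inequality, the executions differ with probability at most $T\tau^{-2}(n')^{-r/2}$.

If this is less than $1/3$, then with positive probability the two executions agree and both succeed. We showed above that this is impossible.
\end{proof}

\subsection{Proof of Corollary \ref{cor:tight}}
\begin{proof}
For the lower bound, apply Theorem \ref{thm:lower} with $r=\lfloor\ln k/\ln m\rfloor\ge1$. For the upper bound, take $s=\lceil2\ln k/\ln m\rceil\le3\ln k/\ln m$. Then $k^{1/s}\le\sqrt m$. Also $s\le3A^{-2}\ln m$, so $C^s<\sqrt m/2$ when $A$ is large enough. The exceptional set has fewer than $m/2$ nodes, and the cost is $n^{O(s)}$.
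\end{proof}

\end{document}
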